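\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{A Short Proof of GENIUS Identification\\ in Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs), and is threatened by variants that act on the outcome directly. The MR GENIUS formula of Tchetgen Tchetgen, Sun and Walter recovers the average effect of a binary exposure despite such direct effects, even when an unmeasured confounder modifies the exposure effect. Existing derivations at this level of generality expand a moment of the outcome into seven terms. We give a proof of a few lines which needs no such expansion. It rests on the observation that the residual due to effect modification has conditional mean zero and is unchanged when multiplied by the exposure. The residual is therefore conditionally uncorrelated with the exposure and can be discarded at the outset. The same proof covers continuous exposures with a constant effect and IVs that depend on the confounder, and it shows that the five orthogonality conditions of the original result can be weakened to two.

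\medskip
\noindent\emph{Key words and phrases:} effect modification, exclusion restriction, G-estimation, heteroscedasticity, invalid instrument.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) draws on inherited variation to learn about the effect of an exposure on an outcome when some of their common causes go unrecorded \citep{dse}. A conventional analysis treats a genetic variant as an instrumental variable (IV), and asks three things of it:
\begin{description}
\item[(a)] It predicts the exposure.
\item[(b)] It is unrelated to the unrecorded common causes.
\item[(c)] It reaches the outcome only by way of the exposure.
\end{description}
Population structure casts doubt on (b), and pleiotropy on (c).

Three lines of research seek identification without these two conditions. The first supposes that enough of the candidate IVs are valid, either a majority \citep{han,kang16} or a plurality \citep{guo}. The second lets every candidate have a direct effect, but takes these effects to be orthogonal to the effects on the exposure \citep{kolesar,bowden}. The third, which concerns us here, exploits dependence of the exposure's variance on the IV \citep{lewbel12,lewbel18}. Under the name MR GENIUS, \citet{tsw}, henceforth TSW, extended this strategy to a model in which the confounder may modify the effect of a binary exposure, as well as both effects of the IV. Their main result, Lemma 3.1 of that paper, expresses the average causal effect as a ratio of two observable moments.

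TSW prove the result by evaluating the numerator of the ratio. They substitute both structural models, split the resulting products, and reassemble a multiple of the denominator, which leaves six covariance remainders to be removed. The most compact derivation we know of that allows effect modification is in \citet[Section 2.1 of the preprint]{sun}. It treats a binary IV, and displays the same seven terms within a level of the IV. Brief explanations are also given by \citet[Section 2]{ye} and \citet[Section 4]{kang24}, but these concern a constant exposure effect and no interaction between IV and confounder.

We show that the full result takes only one more observation than the constant-effect case. Several ingredients are borrowed. Subtracting the causal effect from the outcome before taking moments is the principle of G-estimation \citep{robins}. The constant-covariance restriction at which we arrive is a conditional form of Lewbel's moment condition, and it appears in both \citet{sun} and \citet{ye}. Our contribution is the direct passage from the assumptions of TSW to that restriction.

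Section~\ref{s:not} sets out the model. Section~\ref{s:id} states the result, explains the argument and weakens the hypotheses. Section~\ref{s:gen} treats covariates, multiple IVs and multiplicative effects, and Section~\ref{s:dis} compares the proofs. The complete proof of the main result is Appendix~\ref{a:main}, which uses no result from the literature.

\section{Notation and definitions}
\label{s:not}

Let $A$ be the exposure, $Y$ the outcome, $G$ a real-valued candidate IV with arbitrary distribution, and $U$ an unmeasured confounder of any dimension. We keep the numbering of TSW for the assumptions.

\begin{description}
\item[Assumption 1.] $G$ and $A$ are dependent given $U$.
\item[Assumption 2.] $G$ and $U$ are independent.
\item[Assumption 3.] $G$ and $Y$ are independent given $(A,U)$.
\end{description}
These formalize (a)--(c). Assumption 3, the exclusion restriction, is never imposed below. Its place is taken by the following model.
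\begin{description}
\item[Assumption 4a.] There are functions $\beta_a,\beta_u,\alpha_u$ of $U$, and functions $\beta_g,\alpha_g$ of $(U,G)$ that vanish at $G=0$, such that
\begin{align*}
E(Y\mid A,G,U)&=\beta_a(U)A+\beta_g(U,G)+\beta_u(U),\\
E(A\mid G,U)&=\alpha_g(U,G)+\alpha_u(U).
\end{align*}
\item[Assumption 4b.] Each of the five pairs
\[
(\beta_a,\alpha_g),\quad(\beta_a,\alpha_u),\quad(\beta_g,\alpha_g),\quad(\beta_g,\alpha_u),\quad(\beta_u,\alpha_g)
\]
is uncorrelated given $G$.
\end{description}
Here and below the arguments of these functions are suppressed, so that $\beta_a$, for instance, is a random variable. The remaining pair $(\beta_u,\alpha_u)$ carries the confounding and is unrestricted. The target is the average causal effect
\[
\beta=E\{\beta_a(U)\}.
\]
As in TSW, the moments that are written down are understood to be finite. Identities between conditional moments hold almost surely.

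\section{Identification under violation of exclusion restriction}
\label{s:id}

The following is the main result of TSW.

\begin{lemma}
\label{l:main}
Let $A$ take values in $\{0,1\}$. If Assumptions 1, 2 and 4 are satisfied and
\begin{equation}
\phi\equiv\cov\{G,\var(A\mid G)\}\neq0,
\label{e:het}
\end{equation}
then $\beta$ equals
\[
\mu\equiv\frac{E[\{G-E(G)\}\{A-E(A\mid G)\}Y]}{E[\{G-E(G)\}\{A-E(A\mid G)\}A]}.
\]
\end{lemma}

The proof is in Appendix~\ref{a:main}, and its idea is as follows. Once $\beta A$ has been subtracted from the outcome, what remains of the exposure effect is
\[
D=(\beta_a-\beta)A .
\]
Given $G$, this residual has mean zero, because $\beta_a$ has mean $\beta$ and is uncorrelated with $A$. But $AD=D$, so $AD$ has mean zero too, and $D$ is uncorrelated with $A$. Any covariance between $A$ and $Y-\beta A$ must therefore come from confounding, which contributes the same amount $\rho$ at every level of $G$. In other words,
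\begin{equation}
\cov(A,Y\mid G)=\beta\var(A\mid G)+\rho .
\label{e:line}
\end{equation}
The ratio $\mu$ reads off the slope of this line.

In causal terms, $E(D\mid G)=0$ says that the average effect among the exposed is $\beta$ at every level of $G$. This is the homogeneity restriction of \citet{robins}, which \citet{liu} adopt as an assumption in a different approach to invalid IVs.

\subsection{Continuous exposure}

TSW also assert $\beta=\mu$ for a continuous exposure, under their Assumption 4*, which is Assumption 4 with $\beta_a$ constant. In that case $D=0$. Our proof uses the binary nature of $A$ only through $AD=D$, so it applies word for word.

One cannot allow a general exposure and a varying effect together. Let $G$ and $U$ be Bernoulli$(1/2)$, let $S$ be uniform on $\{-1,1\}$, and take the three to be independent. Put $A=(1+GU)S$ and $Y=UA$. Assumptions 1, 2 and 4 hold with $\beta_a=U$ and the other four functions zero. However,
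\[
\var(A\mid G)=1+\tfrac32G,\qquad \cov(A,Y\mid G)=\tfrac12+\tfrac32G,
\]
so that $\phi=3/8$ and $\mu=1$, whereas $\beta=1/2$.

\subsection{Identification under violation of IV independence}

Assumptions 2 and 4b enter the proof only through the three identities
\begin{equation}
E(\beta_a\mid G)=\beta,\qquad
\cov(\beta_a,\alpha_g+\alpha_u\mid G)=0,\qquad
\cov(\alpha_g+\alpha_u,\beta_g+\beta_u\mid G)=\rho,
\label{e:weak}
\end{equation}
where $\rho$ is a constant. This gives a stronger statement.

\begin{lemma}
\label{l:weak}
Let $A$ take values in $\{0,1\}$, or let $\beta_a$ be constant. Then Assumption 4a and \eqref{e:weak} imply \eqref{e:line}. If \eqref{e:het} also holds, then $\beta=\mu$.
\end{lemma}

See Appendix~\ref{a:weak}. Lemma 3.2 of TSW is a special case. It supposes Assumption 4* and that $\cov(\alpha_u,\beta_u\mid G)$ is constant. The first two identities in \eqref{e:weak} are then trivial, and the third follows from Assumption 4b.

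To see that the hypotheses are strictly weaker, let $G$ be Bernoulli$(1/2)$ and $U=(S,T)\in\{-1,1\}^2$. Suppose that $\Pr(S=1\mid G)=(1+2G)/4$ and that $T$ is uniform and independent of $(G,S)$. Take $A$ binary, with
\[
E(A\mid G,U)=\frac12-\frac G4+\frac{(1+G)S}{16},\qquad Y=(1+T)A+(2-G)S .
\]
Since $\var(S\mid G)=3/4$ and $(1+G)(2-G)=2$, the identities \eqref{e:weak} hold with $\beta=1$ and $\rho=3/32$. The two values of $E(A\mid G)$ are $15/32$ and $5/16$, so \eqref{e:het} holds, and hence $\mu=1$. Yet the exposure effect varies, $G$ and $U$ are dependent, and $\cov(\beta_u,\alpha_g\mid G=1)=3/32$, in violation of Assumption 4b.

\section{Generalizations}
\label{s:gen}

\subsection{Covariates and multiple IVs}

Until its last step, the proof uses $G$ only as a conditioning variable. We may thus let $G$ be a vector and condition also on covariates $C$. Suppose that the hypotheses leading to \eqref{e:line} in Lemma~\ref{l:weak} hold within levels of $C$, with a common $\beta$ and with $\rho=\rho(C)$. Then, for every real $b$,
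\[
\cov(A,Y-bA\mid G,C)=(\beta-b)\var(A\mid G,C)+\rho(C).
\]
Let $h=h(G,C)$ be a vector of functions. Multiplying by $h-E(h\mid C)$ and averaging gives
\[
E[\{h-E(h\mid C)\}\{A-E(A\mid G,C)\}(Y-bA)]
=(\beta-b)\,E[\cov\{h,\var(A\mid G,C)\mid C\}].
\]
The left side is the population moment used in Sections 4.1 and 4.2 of TSW. Its only root is $b=\beta$ whenever the expectation on the right is a nonzero vector.

\subsection{Multiplicative causal effects}

Replace the outcome model in Assumption 4a by $E(Y\mid A,G,U)=e^{\theta A}(\beta_g+\beta_u)$, and keep the third identity in \eqref{e:weak}. Then $E(Ye^{-\theta A}\mid A,G,U)=\beta_g+\beta_u$, so display \eqref{e:cov} below, with $Ye^{-\theta A}$ in place of $Y-\beta A$, gives $\cov(A,Ye^{-\theta A}\mid G)=\rho$. Consequently
\[
E[\{G-E(G)\}\{A-E(A\mid G)\}Ye^{-\theta A}]=0,
\]
which is the moment equation in Lemma 4.1 of TSW. We make no claim about uniqueness of its root.

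\section{Discussion}
\label{s:dis}

The earlier derivations are elementary, and what is saved here is their main computation. They evaluate the contribution of the exposure effect $\beta_aA$ to the numerator of $\mu$. This requires writing $\{A-E(A\mid G)\}A$ as $\{1-E(A\mid G)\}A$, carrying the weight $1-E(A\mid G)$ through the exposure model, separating means from covariances, and recognizing $\var(A\mid G)$ in the result. After centering the effect, that contribution need not be evaluated. It is enough to know that one variable, $D$, has conditional mean zero. No weighted remainders arise, and the formula for the variance of a binary variable is never used. For this reason a single argument serves for binary exposures, continuous exposures and confounded IVs, where TSW carry out two expansions.

The longer expansion remains useful for sensitivity analysis, since it assigns a bias term to each orthogonality condition. We have not revisited the results of TSW for multiplicative or odds ratio exposure models, or for survival outcomes, which concern different models.

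\appendix
\section{Proofs of Lemmas}

The only tool is iterated expectation. Since
\begin{equation}
\cov(V,W\mid G)=E[\{V-E(V\mid G)\}W\mid G],
\label{e:def}
\end{equation}
this covariance is unchanged when $W$ is replaced by its conditional mean given any set of variables that includes $G$ and determines $V$.

\subsection{Proof of Lemma \ref{l:main}}
\label{a:main}

\begin{proof}
Put $D=(\beta_a-\beta)A$. Assumption 2 gives $\beta=E(\beta_a\mid G)$, so by Assumption 4,
\begin{equation}
E(D\mid G)=\cov(\beta_a,A\mid G)=\cov(\beta_a,\alpha_g+\alpha_u\mid G)=0 .
\label{e:mean}
\end{equation}
As $AD=D$, also $E(AD\mid G)=0$, and so $\cov(A,D\mid G)=0$. Since $E(Y-\beta A\mid A,G,U)=D+\beta_g+\beta_u$, it follows that
\begin{equation}
\cov(A,Y-\beta A\mid G)=\cov(A,\beta_g+\beta_u\mid G)=\cov(\alpha_g+\alpha_u,\beta_g+\beta_u\mid G).
\label{e:cov}
\end{equation}
The right side is $\cov(\alpha_u,\beta_u\mid G)$ by Assumption 4b, and hence a constant by Assumption 2. Multiplying by $G-E(G)$ and averaging, we obtain from \eqref{e:def}
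\[
E[\{G-E(G)\}\{A-E(A\mid G)\}(Y-\beta A)]=0 .
\]
The coefficient of $-\beta$ is the denominator of $\mu$, namely $E[\{G-E(G)\}\var(A\mid G)]=\phi\neq0$. Therefore $\beta=\mu$.
\end{proof}

\subsection{Proof of Lemma \ref{l:weak}}
\label{a:weak}

\begin{proof}
In either case $AD=D$. The first two identities in \eqref{e:weak} give \eqref{e:mean}, and hence \eqref{e:cov}. By the third, the right side of \eqref{e:cov} is $\rho$, which proves \eqref{e:line}. The last step of the preceding proof is unchanged.
\end{proof}

\end{document}
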